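\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EB}{\mathrm{EBIC}_{\gamma}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the selection consistency of the extended BIC
with diverging number of relevant features\par}
\vspace{0.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\centerline{{\sc Summary}}
\medskip

Luo and Chen (2011) showed that the extended Bayes information criterion
(EBIC) identifies the relevant features of a normal linear model when their
number diverges and the feature space has high or ultra-high dimension. We
derive their theorem from one moment generating function, evaluated at two
points, and two union bounds. The argument needs no Stirling formula, no
expansion of $\chi^2$ tails and no law of large numbers for the residual sum of
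squares. It also gives a weaker sufficient condition on the index $\gamma$ of
the criterion, which is shown to be sharp up to a logarithmic factor.

\section{Introduction}

When a regression has many more candidate features than observations, the BIC
tends to admit irrelevant ones, because the best of a great many useless
features fits the noise well. The EBIC of Chen and Chen \cite{ChenChen08}
corrects this by an extra penalty, weighted by an index $\gamma$, on the number
of models of each size. Its selection consistency was proved in
\cite{ChenChen08} for a fixed number of relevant features. Luo and Chen
\cite[Theorem 1]{LuoChen11} extended the result to a diverging number of
relevant features among polynomially or exponentially many candidates. Their
theorem is the subject of this article.

The proof in \cite{LuoChen11} compares every model directly with the true one.
It uses Stirling's formula for the penalty, a uniform expansion of $\chi^2$
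tails, a law of large numbers for the residual sum of squares, and three maximal
inequalities. These are then combined inside a logarithm with uniform $o_p$
remainders. Szulc \cite{Szulc14} follows the same scheme for the closely related
criteria mBIC and mBIC2, sharpens the maximal inequality, and treats subgaussian
errors. Kim {\it et al.} \cite{KimKwonChoi12} give sufficient conditions for a
general class of criteria and relate the admissible number of features to the
tails of the errors. Rossell \cite{Rossell18} obtains convergence rates for
normalized $L_0$ criteria, including the EBIC, through a series of bounds on
$\chi^2$ and $F$ tails.

Here we compare only nested models of which the larger contains the true model.
The difference of their EBIC values has exactly the same sign as a linear
combination of two independent $\chi^2$ variables, and this combination has an
explicit moment generating function. A negative argument of that function rules
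out the omission of relevant features, and a positive one rules out the
inclusion of irrelevant features. No random quantity has to be approximated.

The individual devices are known. Bounding a ratio of $\chi^2$ variables by
applying Chernoff's method to a linear combination is the method of Dasgupta and
Gupta \cite{DasguptaGupta03}, and Leeb \cite[Lemma A.1]{Leeb08} uses such bounds
in model selection. The union of a candidate model with the true model is a
common auxiliary object, see, e.g., \cite{Rossell18}. Foygel and Drton
\cite{FoygelDrton10} use the exact law of a nested likelihood ratio to exclude
overfitting by the EBIC in Gaussian graphical models. Our contribution is to
reduce both halves of the theorem of \cite{LuoChen11} to a single identity, and
to obtain the sharper condition that results.

The theorem and the one lemma it needs are stated in \S 2. In \S 3, which the
proof does not depend on, we examine how far the assumptions are necessary. The
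Appendix contains the proofs.

\section{Selection consistency of EBIC by nested comparisons}

We keep the notation of \cite{LuoChen11}. The model is
\begin{equation}\label{lm}
y_n=X_n\beta_n+\epsilon_n,\qquad \epsilon_n\sim N(0,\sigma^2I_n),
\end{equation}
where $X_n$ is a non-random $n\times p_n$ matrix and $\sigma^2>0$ is fixed and
unknown. A model is a set $s\subset\{1,\dots,p_n\}$, and $\nu(s)$ is its size.
The symbol $\subset$ allows equality. The true model
$s_{0n}=\{j:\beta_{nj}\ne0\}$ has size $p_{0n}\ge1$. Write $H_n(s)$ for the
orthogonal projection onto the span of the columns of $X_n$ indexed by $s$;
these columns need not be linearly independent. With $\mu_n=X_n\beta_n$, put
\[
R(s)=\|y_n-H_n(s)y_n\|^2,\qquad \Delta_n(s)=\|\mu_n-H_n(s)\mu_n\|^2,
\]
\[
\EB(s)=n\ln\frac{R(s)}{n}+\nu(s)\ln n+2\gamma\ln\binom{p_n}{\nu(s)}.
\]
The index $\gamma\ge0$ may be a constant or any bounded sequence.

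Fix $k>1$ and let $k_n=kp_{0n}$. The EBIC is called {\it selection consistent}
if
\begin{equation}\label{sc}
P\bigl\{\EB(s)>\EB(s_{0n})\ \text{for all } s\ne s_{0n}
\text{ with }\nu(s)\le k_n\bigr\}\to1 .
\end{equation}
The only requirement on the design and the coefficients is the following one
from \cite{LuoChen11}.

\medskip
\noindent{\bf Consistency Condition}:
\[
\frac{D_n}{p_{0n}\ln p_n}\to\infty,\quad\text{where }
D_n=\min\{\Delta_n(s): s_{0n}\not\subset s,\ \nu(s)\le k_n\}.
\]

In \cite{LuoChen11}, $p_n$ has polynomial or exponential order in $n$. We retain
from this only that $\ln n=O(\ln p_n)$.

\begin{theorem}\label{thm}
Suppose that model (\ref{lm}) and the consistency condition hold, and that
\begin{equation}\label{growth}
\ln n=O(\ln p_n),\qquad p_{0n}\ln p_n=o(n),\qquad p_{0n}=o(p_n).
\end{equation}
Then the EBIC is selection consistent whenever
\[
\rho_n:=p_n^{\,1-\gamma}\,p_{0n}^{\,\gamma}\sqrt{\frac{\ln p_n}{n}}\to0 .
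\]
\end{theorem}

To recover the theorem of Luo and Chen, let $\ln p_{0n}/\ln p_n\to\delta$. Their
threshold for $\gamma$ is
\[
g_n=\frac{1+\delta}{1-\delta}-\frac{\ln n}{2(1-\delta)\ln p_n}.
\]
It is defined for $0\le\delta<1$, and in that case $p_{0n}=o(p_n)$. Taking
logarithms in the definition of $\rho_n$ gives
\begin{equation}\label{logrho}
\frac{\ln\rho_n}{\ln p_n}
=1-\gamma(1-\delta)-\frac{\ln n}{2\ln p_n}+o(1)
=-\delta-(1-\delta)(\gamma-g_n)+o(1).
\end{equation}
If the right side has a negative upper limit, then $\rho_n\to0$. This proves the
first corollary.

\begin{corollary}[Theorem 1 of \cite{LuoChen11}]\label{corLC}
Suppose that model (\ref{lm}) and the consistency condition hold, with
$\ln n=O(\ln p_n)$, $p_{0n}\ln p_n=o(n)$ and
$\ln p_{0n}/\ln p_n\to\delta\in[0,1)$. Then the EBIC is selection consistent if
$\liminf(\gamma-g_n)>0$. In fact it suffices that
\begin{equation}\label{better}
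\liminf(\gamma-g_n)>-\frac{\delta}{1-\delta}.
\end{equation}
In particular, when $\delta>0$ it suffices that $\gamma\ge g_n$ for all large
$n$.
\end{corollary}

\noindent Condition (\ref{better}) replaces the numerator $1+\delta$ in $g_n$ by
$1$. This gain could also be obtained by inserting \cite[Lemma 1]{Szulc14} into
the original proof.

Theorem \ref{thm} also covers indices that approach the threshold, such as those
recommended in \cite[\S 3]{LuoChen11}. For the index below,
$\rho_n^2\le n^{2\alpha-1}p_{0n}^2\ln p_n$.

\begin{corollary}
Suppose that model (\ref{lm}) and the consistency condition hold, with
$p_n\ge n$. Let $\gamma=1-\alpha\ln n/\ln p_n$, where $0\le\alpha<1/2$. Then the
EBIC is selection consistent if $p_{0n}^2\ln p_n=o(n^{1-2\alpha})$.
\end{corollary}

\noindent The case $\alpha=0$ is the analogue of \cite[Theorem 2]{Szulc14} for
the mBIC2, which has stronger growth restrictions.

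Theorem \ref{thm} rests on the following bounds for the likelihood ratio
statistic $T(s,u)=n\ln\{R(s)/R(u)\}$ of two nested models.

\begin{lemma}\label{lem}
Under model (\ref{lm}), let $s\cup s_{0n}\subset u$, $\nu(u)<n$ and
$j=\nu(u)-\nu(s)$.
\begin{enumerate}
\item[(a)] If $0\le w\le n/4$, then
\[
P\{T(s,u)\le w\}\le\exp\Bigl\{w-\frac{\Delta_n(s)}{4\sigma^2}\Bigr\}.
\]
\item[(b)] If $s=s_{0n}$, $w\ge0$ and $0<t<1$, then
\[
P\{T(s,u)\ge w\}\le(1-t)^{-j/2}
\exp\Bigl\{-\frac{tw}{2}\Bigl(1-\frac{\nu(u)}{n}\Bigr)\Bigr\}.
\]
\end{enumerate}
\end{lemma}

\noindent Lemma \ref{lem} is proved in \S A.1 and Theorem \ref{thm} in \S A.2.

\section{Necessity of the assumptions}

Apart from the evident exclusion of $s=s_{0n}$ in (\ref{sc}), Corollary
\ref{corLC} makes explicit three points that the statement in \cite{LuoChen11}
leaves implicit. The proof given there uses all three, and we now show that the
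statement is false if any of them is simply dropped. In the examples $k=2$.

\begin{description}
\item[The error distribution.]
The errors in \cite{LuoChen11} are introduced as i.i.d.\ with mean zero and
variance $\sigma^2$, and are taken to be normal in the proof. Two moments are
not enough. Let $X_n$ consist of a column of ones followed by the $n$ coordinate
vectors, let $\beta_n=(1,0,\dots,0)^T$, and let the errors have the $t_3$
distribution. Then $\Delta_n(s)=n-\nu(s)$ when $1\notin s$, so the consistency
condition holds. Adding the $i$th coordinate vector to $s_{0n}$ lowers $R$ by at
least $(\epsilon_i-\bar\epsilon)^2$. Since $P(|\epsilon_i|>x)$ is of order
$x^{-3}$, the largest of these reductions exceeds $\sqrt n$ with probability
tending to one. Also $R(s_{0n})/n\to\sigma^2$ in probability, and
$T(s_{0n},u)\ge n\{R(s_{0n})-R(u)\}/R(s_{0n})$. Hence, with probability tending
to one, some model $u$ of size two has $T(s_{0n},u)\ge\sqrt n/(2\sigma^2)$. Its
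extra penalty is only $O(\ln n)$, so (\ref{sc}) fails for every $\gamma$.

\item[The order of $p_n$.]
The relation $\ln n=O(\ln p_n)$ enters at the end of Case I in
\cite{LuoChen11}. To see that it is needed, take $p_n=2$, orthonormal columns
and $\beta_n=((\ln n)^{1/4},0)^T$. The consistency condition holds. However,
$T(\emptyset,s_{0n})=O_p(\sqrt{\ln n})$ while the penalty of $s_{0n}$ is at
least $\ln n$, so the empty model is preferred with probability tending to one.

\item[The inequality $\gamma>g_n$.]
The last step of Case II in \cite{LuoChen11} discards terms of order
$o_p(\ln p_n)$ per feature, which presumes that $\gamma-g_n$ stays away from
zero. By Corollary \ref{corLC}, no such margin is needed when $\delta>0$. When
$\delta=0$, the mere inequality $\gamma>g_n$ for each $n$ is insufficient, as
the following converse to Theorem \ref{thm} shows.
\end{description}

\begin{proposition}\label{prop}
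Let $k\ge2$, and let $p_n$, $p_{0n}$ and $\gamma$ satisfy (\ref{growth}) and
$\rho_n/\ln p_n\to\infty$. Then there are $X_n$ and $\beta_n$ satisfying the
consistency condition for which, under model (\ref{lm}), the probability in
(\ref{sc}) tends to zero.
\end{proposition}

For example, take $p_{0n}=\lfloor n^{3/4}\rfloor$,
$p_n=\lfloor\exp(n^{1/8})\rfloor$ and $\gamma=1$. Then $\delta=0$ and
$\gamma>g_n$ for every $n\ge2$, but $\rho_n/\ln p_n\sim n^{3/16}$.

The proposition also shows that the condition $\rho_n\to0$ is sharp up to a
factor $\ln p_n$. By (\ref{logrho}), it applies whenever
$\limsup(\gamma-g_n)<-\delta/(1-\delta)$, so the constant in (\ref{better})
cannot be lowered.

\appendix
\section{Appendix}

We write $p$, $p_0$, $s_0$, $H$, $\Delta$, $X$, $y$, $\mu$ and $\epsilon$
without the subscript $n$. Dividing $y$ by $\sigma$ changes neither $T$ nor any
difference of EBIC values, so we take $\sigma=1$.

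\subsection{Proof of Lemma 1}

\begin{proof}
Let $Q=R(s)-R(u)=\|\{H(u)-H(s)\}y\|^2$. The projections $H(u)-H(s)$ and $I-H(u)$
have orthogonal ranges, and $H(u)\mu=\mu$. Hence $Q$ and $R(u)$ are independent,
$Q$ is $\chi^2$ with $d\le j$ degrees of freedom and noncentrality $\Delta(s)$,
and $R(u)$ is central $\chi^2$ with $m$ degrees of freedom, where
$n-\nu(u)\le m\le n$.

Put $c=e^{w/n}-1\ge0$. Then $T(s,u)-w$ has the same sign as $Q-cR(u)$. For
$Z\sim N(a,1)$ and $t<1$, completing the square gives
$Ee^{tZ^2/2}=(1-t)^{-1/2}\exp\{ta^2/(2-2t)\}$. Therefore, if $t<1$ and $1+tc>0$,
\begin{equation}\label{mgf}
Ee^{t\{Q-cR(u)\}/2}=(1-t)^{-d/2}(1+tc)^{-m/2}
\exp\Bigl\{\frac{t\,\Delta(s)}{2(1-t)}\Bigr\}.
\end{equation}
By Markov's inequality, (\ref{mgf}) is an upper bound for $P\{T(s,u)\le w\}$
when $t<0$, and for $P\{T(s,u)\ge w\}$ when $t>0$.

(a) The convex function $e^x+e^{-2x}$ is at most $2$ at $x=0$ and $x=1/4$, and
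hence at $x=w/n$. That is, $1-c\ge e^{-2w/n}$. So (\ref{mgf}) at $t=-1$ is at
most $e^{w-\Delta(s)/4}$.

(b) Here $\Delta(s)=0$, and $1+tc\ge(1+c)^t=e^{tw/n}$ by Bernoulli's inequality.
So (\ref{mgf}) is at most $(1-t)^{-j/2}e^{-twm/(2n)}$, and $m\ge n-\nu(u)$.
\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
Put
\[
K=(k+1)p_0,\qquad \lambda=\ln n+2\gamma\ln\frac{p}{2K},\qquad
L=\ln n+2\gamma\ln p .
\]
By (\ref{growth}), $L=O(\ln p)$, and for large $n$ we have $2K\le p$,
$1<\lambda\le L$ and $KL\le n/4$. When the model size goes from $i$ to
$i+1\le K$, the penalty grows by $\ln n+2\gamma\ln\{(p-i)/(i+1)\}$, which lies
between $\lambda$ and $L$. Thus, for $s\subset u$ with $\nu(u)\le K$ and
$j=\nu(u)-\nu(s)$,
\begin{equation}\label{pen}
j\lambda-T(s,u)\le\EB(u)-\EB(s)\le jL-T(s,u).
\end{equation}

\medskip
\noindent{\it Case I: relevant features are missing.}
Let $s_0\not\subset s$, $\nu(s)\le k_n$ and $u=s\cup s_0$. By (\ref{pen}),
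$\EB(s)\le\EB(u)$ implies $T(s,u)\le p_0L$. There are at most $(p+1)^{k_n}$ such
models $s$. By Lemma \ref{lem}(a), the probability that this happens for at
least one of them is at most
\[
\exp\{k_n\ln(p+1)+p_0L-D_n/4\}=\exp\{O(p_0\ln p)-D_n/4\},
\]
which tends to zero by the consistency condition.

\medskip
\noindent{\it Case II: irrelevant features are added.}
Let $s_0\subset u$ and $\nu(u)=p_0+j\le K$ with $j\ge1$. By (\ref{pen}),
$\EB(u)\le\EB(s_0)$ implies $T(s_0,u)\ge j\lambda$. Apply Lemma \ref{lem}(b)
with $t=1-1/L$. Since
\[
t\lambda(1-K/n)\ge\lambda-\lambda/L-\lambda K/n\ge\lambda-2,
\]
this event has probability at most $(\sqrt L\,e^{1-\lambda/2})^j$. There are at
most $p^j$ such models $u$ for each $j$. So the probability that the event
occurs for at least one $u$ is at most $\sum_{j\ge1}\theta^j$, where
\[
\theta=p\sqrt L\,e^{1-\lambda/2}
=e\,p^{1-\gamma}(2K)^{\gamma}\sqrt{L/n}=O(\rho_n).
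\]
This sum also tends to zero.

\medskip
Outside these two exceptional events, every $s$ with $\nu(s)\le k_n$ satisfies
\[
\EB(s)\ge\EB(s\cup s_0)\ge\EB(s_0).
\]
The first inequality is strict unless $s=s\cup s_0$, and the second is strict
unless $s\cup s_0=s_0$. If $s\ne s_0$, at least one of them is therefore strict,
which proves (\ref{sc}).
\end{proof}

\subsection{Proof of Proposition 1}

\begin{proof}
Let $s_0=\{1,\dots,p_0\}$ and give all relevant features the same coefficient
$b_n>0$. The statistics $T_i=T(s_0,s_0\cup\{i\})$, $i>p_0$, do not depend on
$b_n$. Adding one feature to $s_0$ raises the penalty by at most
$w=\ln n+2\gamma\ln(p/p_0)=O(\ln p)$, and $p_0+1\le k_n$. So the event in
(\ref{sc}) fails if $\max_iT_i>w$.

First let $X$ have independent $N(0,1)$ entries, independent of $\epsilon$, and
denote its columns by $x_i$. Then $e^{-T_i/n}$ is the squared sine of the angle
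between $\{I-H(s_0)\}\epsilon$ and $\{I-H(s_0)\}x_i$. Given $\epsilon$ and the
relevant columns, the latter vectors are independent and standard normal in a
space of dimension $n-p_0$. Hence the $e^{-T_i/n}$ are independent
$\mathrm{Beta}(a,1/2)$ variables with $a=(n-p_0-1)/2$. Since
$\sqrt n\,B(a,1/2)\to\sqrt{2\pi}<3$ and $1-e^{-x}\le x$, the density of $T_i$
for large $n$ satisfies
\[
\frac{e^{-az/n}(1-e^{-z/n})^{-1/2}}{n\,B(a,1/2)}\ge\frac{e^{-z/2}}{3\sqrt z},
\qquad z>0 .
\]
Integrating over $[w,w+1]$ gives, for some constant $C>0$,
\[
(p-p_0)P(T_i>w)\ge\frac{(p-p_0)\,e^{-(w+1)/2}}{3\sqrt{w+1}}
\ge\frac{C\rho_n}{\ln p}\to\infty .
\]
By independence, $P(\max_iT_i>w)\to1$.

Almost surely, any $n$ or fewer columns of $X$ are linearly independent. By
Fubini's theorem we can fix, for each $n$, a matrix $X$ with this property such
that $P(\max_iT_i>w\mid X)\to1$. For large $n$ we have $k_n+p_0\le n$, so $D_n$
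is a positive multiple of $b_n^2$. Choose $b_n$ so large that $D_n\ge n$. The
consistency condition then follows from $p_0\ln p=o(n)$.
\end{proof}

\end{document}
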